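# Single-Hub and Multi-Hub Radius Facets of Uncapacitated Single Allocation p-Hub Center Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jütte, Gavriliouk, and Hamacher showed that their increasing-distances inequalities define facets of the uncapacitated single allocation p-hub center problem (USApHCP) if $p\le n/2$ and the underlying chain of nodes is short. We extend this theorem in two directions. First, for every $2\le p\le n-2$, we obtain an explicit facet from every chain and decide exactly when the original inequality is a facet. We also give a common form for all facets that bound one radius from below by the allocation variables of its hub.

Second, we combine chains of different hubs by means of stable set inequalities. Under size and tie assumptions, we characterize when the result is a facet. For $3\le p\le n-6$, every nonempty set of at most $n-6$ radii is exactly the set of radii of some facet. For distinct distances and $3\le p\le n/2-4$, one subclass contains $2^{n^2/2-O(n)}$ facets. This subclass can be separated exactly in $O(n^4)$ time, as can the known focus-element facets.

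**Keywords:** hub location, polyhedral analysis, list scheduling, stable sets

## 1 Introduction

In USApHCP, $p$ of $n$ nodes become hubs and each other node (a *spoke*) is allocated to one hub. The aim is to minimize the largest transportation cost between two nodes. The problem goes back to Campbell 1994, and Ernst et al. 2009 modeled it with one radius variable per hub. The facets of this model were studied by Baumgartner 2003 and by Jütte, Gavriliouk, and Hamacher 2007, cited below as JGH. We know of no later facet results for this polyhedron.

Let $V=\{1,\dots,n\}$, let $2\le p\le n-2$, and let $q:=n-p$ be the number of spokes. The distances satisfy $d_{kk}=0$ and $0<d_{ik}<M$ for $i\ne k$, and $\alpha\in[0,1]$ is the discount factor. We speak of *distinct distances* if, for each $k$, the numbers $d_{ik}$ are pairwise different. The variable $X_{ik}$ indicates that $i$ is allocated to $k$, and $X_{kk}$ that $k$ is a hub. The radius formulation, as used by JGH, minimizes $z$ subject to

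$$
\begin{aligned}
z&\ge r_k+r_m+\alpha d_{km} &&\forall\,k,m &&(1)\\
r_k&\ge d_{ik}X_{ik} &&\forall\,i,k &&(2)\\
r_k&\le MX_{kk} &&\forall\,k &&(3)\\
\textstyle\sum_k X_{ik}&=1 &&\forall\,i &&(4)\\
X_{ik}&\le X_{kk} &&\forall\,i,k &&(5)\\
\textstyle\sum_k X_{kk}&=p && &&(6)\\
r_k&\ge0 &&\forall\,k &&(7)\\
X_{ik}&\in\{0,1\} &&\forall\,i,k. &&(8)
\end{aligned}
$$

Let $\mathcal X$ be its set of solutions. A *chain at $k$* is a sequence $A=(a_1,\dots,a_t)$ of distinct nodes other than $k$ with $d_{a_1k}\le\dots\le d_{a_tk}=\max_i d_{ik}$. With $a_0:=k$, its *gaps* are $\Delta_l:=d_{a_lk}-d_{a_{l-1}k}$. Its *increasing-distances inequality* is

$$s_A:=r_k-\sum_{l=1}^t\Delta_lX_{a_lk}\ \ge\ 0.\tag{9}$$

Theorem 4.5 of JGH assumes $p\le\lfloor n/2\rfloor$. It states that (9) defines a facet of $\operatorname{conv}(\mathcal X)$ if $2\le t\le p-1$, and under a further hypothesis if $t=p$. (Their $t$ is one less than ours.) Altogether JGH obtain at most $n2^n$ facets involving radii, and each of them contains only one radius. We remove the restrictions on $p$ and $t$ by modifying the coefficients, and we construct facets that couple many radii. Facets containing $z$ are not treated.

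Several earlier ideas are related to ours. Inequalities (9) are the star or mixing inequalities of Atamtürk, Nemhauser, and Savelsbergh 2000 and Günlük and Pochet 2001. Luedtke, Ahmed, and Nemhauser 2010 and Küçükyavuz 2012 strengthen them under a cardinality bound whose direction is opposite to ours. Chen, Dash, and Günlük 2020 describe nested monomials under cardinality bounds. This yields an extended formulation for one hub, with an extra variable per distance level, whereas we work in the original variables. Yu and Küçükyavuz 2022 lift polymatroid inequalities under an upper cardinality bound, for concave functions of a linear form. Theorem 3.3 is a lifting of this kind for the maximum function. Stable set methods were applied to location polytopes without radii by Cornuéjols and Thizy 1982 and Avella and Sassano 2001.

Section 2 collects tools for computing dimensions. Section 3 treats one hub and Section 4 several hubs. Section 5 solves separation problems, including the one for focus-element facets, for which JGH have only a heuristic in the general case.

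## 2 Dimension of faces

For a solution, let $S_k$ be the set of spokes allocated to $k$. Put $d_k(S):=\max_{i\in S}d_{ik}$ and $d_k(\emptyset):=0$.

As in Avella and Sassano 2001, we can eliminate the variables $X_{kk}$ by (4). Then (6) becomes

$$\sum_{i\ne m}X_{im}=q.\tag{10}$$

Since $\dim\operatorname{conv}(\mathcal X)=n^2$ (JGH, Theorem 2.6), all equations of $\operatorname{conv}(\mathcal X)$ in the remaining $n^2+1$ variables are multiples of (10). To show that a proper face $\mathcal F$ is a facet, we take an arbitrary equation

$$\sum_{i\ne m}e_{im}X_{im}+\sum_m g_mr_m+g_0z=e_0\tag{11}$$

that holds on $\mathcal F$, and express it through (10) and the equation defining $\mathcal F$.

**Lemma 2.1** *Let (11) hold on a nonempty face $\mathcal F$ defined by an inequality without $z$. Then $g_0=0$. If the inequality does not contain $r_m$, and $m$ is a hub in some solution in $\mathcal F$, then $g_m=0$.*

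**Proof:** We can increase $z$ without leaving $\mathcal F$. For large $z$, we can vary $r_m$ in the nondegenerate interval $[d_m(S_m),M]$. □

Let $Q_k$ be the projection of $\operatorname{conv}(\mathcal X)$ onto the variables $X_{kk}$, $(X_{ik})_{i\ne k}$ and $r_k$. A facet of $\operatorname{conv}(\mathcal X)$ that can be defined in these variables is a *single-hub facet at $k$*. As $p\ge2$, every $S\subseteq V\setminus\{k\}$ with $|S|\le q$ occurs as the spoke set of hub $k$. So $Q_k$ is a full-dimensional pyramid with apex $0$. Its base, at $X_{kk}=1$, is

$$\operatorname{conv}\{(\chi^S,\rho):\ |S|\le q,\ d_k(S)\le\rho\le M\},$$

where $\chi^S$ is the incidence vector of $S$.

**Lemma 2.2** *The single-hub facets at $k$ are exactly the faces defined by the facets of $Q_k$ through $0$. Hence they correspond to the facets of the base.*

**Proof:** Take a facet of $Q_k$ through $0$, and let (11) hold on its preimage $\mathcal F$. This face contains all solutions in which $k$ is a spoke. By Lemma 2.1, $g_0=0$ and $g_m=0$ for $m\ne k$.

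For $o\ne k$, allocate $k$ and $q-1\ge1$ further nodes to $o$. There are $n-2\ge q$ candidates for these further nodes. Exchanging them shows that $e_{io}=:\gamma_o$ is the same for all $i\notin\{k,o\}$. For arbitrary $o,o'\ne k$, allocate $k$ to $o'$, and $q-1$ nodes outside $\{k,o,o'\}$ to $o$. This gives $e_{ko'}+(q-1)\gamma_o=e_0$. Thus $\gamma_o=:\gamma$ is independent of $o$, and $e_{ko'}$ is independent of $o'$.

Subtract $\gamma$ times (10) and substitute $\sum_{m\ne k}X_{km}=1-X_{kk}$. The resulting equation contains only variables of $Q_k$ and holds on the chosen facet. It is therefore a multiple of that facet's equation, and $\mathcal F$ is a facet.

Conversely, a single-hub facet lies in the preimage of some facet of $Q_k$, and so equals it. This facet of $Q_k$ is not the base, because $X_{kk}=1$ forces all $n-1$ variables $X_{km}$, $m\ne k$, to vanish. □

**Lemma 2.3** *Let $A$ be a chain at $k$, and let $\rho=d_k(S_k)$. Every solution satisfies*

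$$s_A=(r_k-\rho)+\sum_{l:\,a_l\notin S_k}\big(\min\{\rho,d_{a_lk}\}-d_{a_{l-1}k}\big)^+.\tag{12}$$

**Proof:** Summed over all $l$, the terms $(\cdot)^+$ give $\rho$. For $a_l\in S_k$, the $l$-th term equals $\Delta_l$. □

## 3 Single-hub facets

In this section we relabel the nodes $0,1,\dots,n-1$ so that $k=0$ and the distances $d_j:=d_{jk}$ are nondecreasing.

We use the list scheduling rule of Graham 1966. Jobs of sizes $\vartheta_1,\dots,\vartheta_{n-1}\ge0$ are placed in this order on $q$ initially empty machines, each on a machine of least load. The *completion time* $C_j$ is the load of that machine just after job $j$ is placed.

**Lemma 3.1** *If $S\subseteq\{1,\dots,j\}$ and $|S|\le q$, then $\sum_{i\in S}C_i\le\vartheta_1+\dots+\vartheta_j$.*

**Proof:** Each step replaces a least load by a number at least as large. By induction, the loads after job $j$ are the $q$ largest among $C_1,\dots,C_j$ and $q$ zeros. These loads sum to $\vartheta_1+\dots+\vartheta_j$. □

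**Theorem 3.2 (Scheduling inequalities)** *For $\vartheta\ge0$, let $\mu:=\max_{0\le j\le n-1}(\vartheta_1+\dots+\vartheta_j-d_j)$, and consider*

$$r_k+\mu X_{kk}\ \ge\ \sum_{j=1}^{n-1}C_jX_{jk}.\tag{13}$$

*(i) Inequality (13) is valid for $\operatorname{conv}(\mathcal X)$.*

*(ii) Every single-hub facet at $k$ is defined by an inequality (13) or by one of*
$$X_{jk}\ge0,\qquad X_{jk}\le X_{kk},\qquad \sum_{j\ne k}X_{jk}\le qX_{kk},\qquad r_k\le MX_{kk}.$$

**Proof:** (i) If $S_k=\emptyset$, use $\mu\ge0$. Otherwise apply Lemma 3.1 with $j=\max S_k$.

(ii) By Lemma 2.2, we may consider a facet of the base, in variables $(x,\rho)$. If $\rho$ does not occur, it is a facet of $\{x\in[0,1]^{n-1}:\sum_j x_j\le q\}$. If it bounds $\rho$ from above, all its points have $\rho=M$. These cases give the four listed inequalities.

Otherwise the facet reads $\rho+\mu'\ge\sum_j\pi_jx_j$. Since it differs from $x_j\ge0$, each $j$ belongs to a set $S$ attaining equality. Deleting $j$ from $S$ shows that $\pi_j\ge0$.

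Let $\Pi_j$ be the sum of the $q$ largest among $\pi_1,\dots,\pi_j$ and $q$ zeros, and put $\vartheta_j:=\Pi_j-\Pi_{j-1}$. By induction, these $q$ numbers are the loads after job $j$. Indeed, if $L$ is the least load before job $j$, then $\vartheta_j=(\pi_j-L)^+$ and $C_j=\max\{\pi_j,L\}$. In particular, $C_j\ge\pi_j$. Validity gives $\Pi_j\le d_j+\mu'$ for all $j\ge0$, so $\mu\le\mu'$. Thus (13) dominates the given inequality and defines the same facet. □

Not every $\vartheta$ yields a facet. The next theorem gives a choice that does, for every chain. Nodes with gap zero do not occur in (9) and can be deleted from a chain, so assuming positive gaps loses nothing.

**Theorem 3.3 (Load-balancing facets)** *Let $A=(a_1,\dots,a_t)$ be a chain at $k$ with positive gaps, with ties in the labeling broken so that $a_t=n-1$. Apply list scheduling to $\Delta_1,\dots,\Delta_t$ on $q$ machines. Let $L_l\le L'_l$ be the two smallest loads just before $\Delta_l$ is placed. Put*

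$$\pi_{a_l}:=L_l+\Delta_l,\qquad \pi_j:=\min\{L_l+d_j-d_{a_{l-1}},\ L'_l\}\quad\text{for }a_{l-1}<j<a_l.$$

*(i) The following inequality defines a facet of $\operatorname{conv}(\mathcal X)$:*

$$r_k\ \ge\ \sum_{j=1}^{n-1}\pi_jX_{jk}.\tag{14}$$

*(ii) Inequality (9) defines a facet if and only if either $t\le q-1$, or $t=q$ and $d_j\le d_{a_{t-1}}$ for all $j\notin A$. In these cases it coincides with (14).*

**Remark 3.4** Part (ii) contains Theorem 4.5 of JGH, since $p\le n/2$ means $p\le q$. As an example of (i), take $n=7$, $p=4$, distances $3,4,6,7,10,12$, and the chain of all six nodes. Scheduling the gaps $3,1,2,1,3,2$ on three machines gives the facet
$$r_k\ge3X_{1k}+X_{2k}+2X_{3k}+2X_{4k}+5X_{5k}+4X_{6k}.$$

**Proof:**

*Validity:* Cut $\Delta_l$ into jobs $a_{l-1}+1,\dots,a_l$ so that the load of its machine runs through
$$L_l\le\pi_{a_{l-1}+1}\le\dots\le\pi_{a_l}.$$
Until the last of these jobs is placed, this load is at most $L'_l$. So we obtain a list schedule with $C_j=\pi_j$. For $a_{l-1}<j\le a_l$, the total load after job $j$ is $d_{a_{l-1}}+\pi_j-L_l\le d_j$. Hence (14) is (13) with $\mu=0$.

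*Facet-defining:* Call $S$ *tight* if $|S|\le q$ and $\sum_{j\in S}\pi_j=d_k(S)$. Let $T_l$ consist of the chain nodes whose gaps are last on their machines just after $\Delta_l$ is placed. Their coefficients sum to the total load $d_{a_l}$, and $a_l=\max T_l$. So $T_l$ is tight.

Now let $a_{l-1}<j<a_l$.

- If $\pi_j=L_l+d_j-d_{a_{l-1}}$, replace $a_l$ by $j$ in $T_l$. The coefficient sum and the radius both become $d_j$.
- Otherwise $\pi_j=L'_l$ is the load of a machine other than that of $\Delta_l$. Replace this machine's node in $T_l$ by $j$, or add $j$ if the machine is empty. The coefficient sum and the radius remain $d_{a_l}$.

So each $j\notin A$ lies in a tight set whose other members belong to $A$. Ordered with $T_1,\dots,T_t$ first, these $n-1$ sets have a triangular incidence matrix with unit diagonal. Together with $\emptyset$, they give $n$ affinely independent points of the $n$-dimensional base. Lemma 2.2 proves (i).

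*Part (ii):* We have $L_l=0$ for $l\le q$ and $L'_l=0$ for $l\le q-1$. Thus (14) equals (9) in the stated cases.

Conversely, by (12), a solution with $s_A=0$ and $d_k(S_k)>d_{a_{t-1}}$ has $A\subseteq S_k$. If $t>q$, let $j=a_t$. If $t=q$ and the condition fails, take $j\notin A$ with $d_j>d_{a_{t-1}}$. Since $|S_k|\le q$, the face $s_A=0$ lies in the proper face $X_{jk}=0$. The inclusion is strict, because $r_k$ can be increased within the latter. So (9) is not a facet. □

## 4 Multi-hub facets

By (12), the slack $s_A$ is positive when a hub serves a node of its chain but misses an earlier one with a positive gap. If the chains of different hubs compete for the same nodes, such misses cannot all be avoided. We now turn this observation into inequalities.

Fix sets $R\subseteq K\subseteq V$ with $K\ne\emptyset$, and the following data.

- For $k\in R$, choose a chain $A_k=(a_1,\dots,a_t)$ at $k$ and an index $2\le h\le t$ such that $\delta_k:=\min\{\Delta_1,\dots,\Delta_{h-1}\}>0$. Let $u_k$ be a node $a_l$ with $l<h$ and $\Delta_l=\delta_k$. Put
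$$N_k:=\{a_1,\dots,a_h\},\qquad v_k:=a_h,\qquad \ell_k:=X_{v_kk}-s_{A_k}/\delta_k.$$
- For $k\in K\setminus R$, choose a node $v_k\ne k$. Put $A_k:=N_k:=\{v_k\}$ and $\ell_k:=X_{v_kk}$.

We call $B_k:=\{k\}\cup N_k$ the *block* of $k$, and let $O$ be the set of nodes in no block. Let $G$ be the graph on $K$ in which two vertices are adjacent if their blocks intersect. Let

$$\sum_{k\in K}c_kw_k\le b,\qquad c_k>0\ \ \forall\,k\in K,\tag{15}$$

be valid for the stable set polytope of $G$. A stable set attaining equality is a *root*. A root $T$ *avoids* $Z\subseteq V$ if $Z\cap B_k=\emptyset$ for all $k\in T$. We call $Z$ *avoidable* if some root avoids it.

The facet statements need the following size assumption.

**(S)** For all $k\in K$ we have $|O\setminus A_k|\ge2$, and every root $T$ satisfies $|T|\le p-2$ and $|A_k|+\sum_{m\in T}|N_m|<q$.

**Theorem 4.1 (Chain-packing facets)** *Consider the inequality*

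$$\sum_{k\in K}c_kX_{v_kk}\ \le\ b+\sum_{k\in R}\frac{c_k}{\delta_k}\,s_{A_k},\tag{16}$$

*that is, $\sum_{k\in K}c_k\ell_k\le b$.*

*(i) It is valid for $\operatorname{conv}(\mathcal X)$.*

*(ii) Assume (S). Then its face $\mathcal F$ is a facet if the following conditions hold:*

- *(a) inequality (15) defines a facet of the stable set polytope of $G$;*
- *(b) $B_k\setminus\{u_k\}$ and $B_k\setminus\{v_k\}$ are avoidable for every $k\in R$;*
- *(c) no variable $X_{jm}$, $j\ne m$, vanishes identically on $\mathcal F$.*

*(iii) Assume (S), and that each minimum $\delta_k$ is attained only once. Then (a)–(c) are also necessary.*

**Proof:**

*Validity:* For a solution, put $w_k=1$ if $N_k\subseteq S_k$, and $w_k=0$ otherwise. The blocks with $w_k=1$ are disjoint, so $w$ satisfies (15). It remains to show

$$\ell_k\le w_k.\tag{17}$$

This is clear if $k\notin R$. For $k\in R$, it follows from $s_{A_k}\ge0$ if $v_k\notin S_k$ or $w_k=1$. In the remaining case, $v_k\in S_k$ and some $a_l$ with $l<h$ is missing from $S_k$. Then (12) gives $s_{A_k}\ge\Delta_l\ge\delta_k$, so $\ell_k\le0$.

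Consequently, every solution in $\mathcal F$ has $\ell_k=w_k$ for all $k\in K$, and $\{k:w_k=1\}$ is a root. We call it the root of the solution.

*Facet-defining:* A *star* $(m,S)$ is a hub $m$ with a spoke set $S$. A *pattern* is a family of at most $p-1$ node-disjoint stars that has at most $q$ spokes and leaves some $o\in O$ unused.

To *complete* a pattern at $o$, allocate unused nodes to $o$ until there are $q$ spokes, and make all remaining nodes hubs. Then set $r_m=d_m(S_m)$ for all $m$ and take $z$ large. This is possible: with $\tau$ stars and $\sigma$ spokes, there are $(q-\sigma)+(p-1-\tau)$ unused nodes besides $o$. In a completion, $\ell_k=0$ for each $k\in K$ that is not the hub of a star of the pattern.

For a root $T$, the stars $(k,N_k)$, $k\in T$, form a pattern $\Phi(T)$. Its completions lie in $\mathcal F$, since $\ell_k=1$ for $k\in T$.

Let (11) hold on $\mathcal F$. By (c) and Lemma 2.1, $g_0=0$ and $g_m=0$ for $m\notin R$. We prove three statements.

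1. After subtracting a multiple of (10), $e_{io}=0$ for all $o\in O$ and $i\ne o$.
2. $e_{jm}=0$ for all $m\notin K$ and $j\ne m$.
3. For each $k\in K$, the form $E_k:=\sum_{j\ne k}e_{jk}X_{jk}+g_kr_k$ equals $\lambda_k\ell_k$ for some $\lambda_k$.

Given these, (11) reads $\sum_k\lambda_k\ell_k=e_0$. Completing $\Phi(T)$ gives $\sum_{k\in T}\lambda_k=e_0$ for every root $T$. By (a), $(\lambda,e_0)$ is a multiple of $(c,b)$, which proves (ii).

*ad 1:* Fix distinct $o,o'\in O$, and let $i\notin\{o,o'\}$. By (c), some solution in $\mathcal F$ has $X_{io}=1$. Its root $T$ avoids $\{i\}$. By (S), $\Phi(T)$ has at most $p-2$ stars and fewer than $q$ spokes. So it has two completions at $o$ that differ only in which of $i,o'$ is allocated to $o$, the other being a hub without spokes. Hence $e_{io}=e_{o'o}$, and all $e_{io}$ with $i\ne o$ have a common value $\gamma_o$.

Completing one fixed $\Phi(T)$ at different nodes of $O$ shows that $\gamma_o$ does not depend on $o$. We subtract this multiple of (10). From now on, the left side of (11) at a completion is the sum of the contributions of the stars of the pattern.

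*ad 2:* By statement 1, we may assume $m\notin O$. By (c), some solution in $\mathcal F$ has $X_{jm}=1$, and its root $T$ avoids $\{j,m\}$. By (S), adding the star $(m,\{j\})$ to $\Phi(T)$ gives a pattern. The completions of both patterns lie in $\mathcal F$, so $e_{jm}=0$.

*ad 3:* Put $\lambda_k:=-\delta_kg_k$ if $k\in R$, and $\lambda_k:=e_{v_kk}$ otherwise. Then $E_k-\lambda_k\ell_k=\sum_{j\ne k}e'_jX_{jk}$ contains no radius, and we must show $e'=0$. We use the following comparison.

> If two patterns with completions in $\mathcal F$ differ only in the spoke sets $S,S'$ of $k$, then $\sum_{j\in S}e'_j=\sum_{j\in S'}e'_j$.

It holds because both $E_k$ and $\ell_k$ take equal values at the two patterns. Each family used below consists of stars of some $\Phi(T)$ and one star at $k$ with spokes in $A_k\cup\{j\}$. By (S), it is a pattern.

First let $j\in N_k$. For $k\notin R$, we have $e'_{v_k}=0$ by the choice of $\lambda_k$. For $k\in R$, take a root $T$ avoiding $B_k\setminus\{v_k\}$. Add to $\Phi(T)$ the star $(k,\{a_1,\dots,a_l\})$, for $l=0,\dots,h-1$ in turn. Each of these stars has $\ell_k=0$, so $e'_{a_1}=\dots=e'_{a_{h-1}}=0$. Next take a root avoiding $B_k\setminus\{u_k\}$ and add the star $(k,N_k\setminus\{u_k\})$. Here $X_{v_kk}=1$ and $s_{A_k}=\delta_k$, so again $\ell_k=0$. Comparison with the empty spoke set gives $e'_{v_k}=0$.

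Now let $j\notin N_k$. By (c), there is a solution in $\mathcal F$ with $j\in S_k$. Let $T$ be its root, and put

$$S:=\begin{cases}(S_k\cap A_k)\cup\{j\}&\text{if }j\notin A_k,\\ S_k\cap\{a_1,\dots,a_l\}&\text{if }j=a_l,\ l>h.\end{cases}$$

Both $S$ and $S\setminus\{j\}$ arise from $S_k$ by deletions of two kinds. First, nodes outside $A_k$ are deleted. Then, in the second case, the last remaining chain node is deleted repeatedly, and its index always exceeds $h$.

Keep $r_k$ equal to the actual radius throughout. No deletion changes $w_k$. No deletion decreases $\ell_k$ either, because deleting the last chain node lowers the radius by at least its gap. By (17), the equality $\ell_k=w_k$ persists. So either spoke set, together with the stars $(m,N_m)$ for $m\in T\setminus\{k\}$, gives a pattern with completions in $\mathcal F$. Hence $e'_j=0$.

*Necessity:* Let $\mathcal F$ be a facet. Every linear form in the variables of (11) that vanishes on $\mathcal F$ is then a multiple of
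$$q\sum_kc_k\ell_k-b\sum_{i\ne m}X_{im}.$$
As $b>0$, this form contains every $X_{io}$ with $o\in O$, $i\ne o$. If one of (a)–(c) fails, we exhibit a nonzero form that vanishes on $\mathcal F$ and omits such a variable, which is a contradiction.

If (c) fails, take $X_{jm}$. If (a) fails, the incidence vectors of the roots do not span $\mathbb R^K$. Take $\sum_k\lambda_k\ell_k$ with $\lambda\ne0$ orthogonal to them.

For (b), fix $k\in R$ and write $s=s_{A_k}$, $u=u_k$, $v=v_k$ and $u'=a_{h-1}$. On $\mathcal F$ we have $s=\delta_k(X_{vk}-w_k)$. By (12) and the uniqueness of the minimum, each solution in $\mathcal F$ is of one of three types:

- $N_k\subseteq S_k$ and $s=0$;
- $N_k\setminus S_k=\{u\}$ and $s=\delta_k$;
- $v\notin S_k$ and $s=0$. In this case $u'\in S_k$ implies $N_k\setminus\{v\}\subseteq S_k$.

If $k$ is a hub and $w_k=0$, the root of the solution avoids $\{k\}\cup S_k$. So if $B_k\setminus\{u\}$ is not avoidable, the second type does not occur, and $s$ vanishes on $\mathcal F$. If $B_k\setminus\{v\}$ is not avoidable, every solution of the third type has $u'\notin S_k$. Then $X_{vk}-X_{u'k}$ vanishes on $\mathcal F$ if $u\ne u'$, and $s-\delta_k(X_{vk}-X_{u'k})$ does if $u=u'$. □

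**Remark 4.2** Under (S), condition (c) follows from two combinatorial conditions:

- (c1) $\{j,m\}$ is avoidable whenever $m\notin K$ and $j\ne m$;
- (c2) for $m\in K$ and $j\ne m$, some root $T\ni m$ has $B_k\cap(A_m\cup\{j\})=\emptyset$ for all $k\in T\setminus\{m\}$.

For (c1), add the star $(m,\{j\})$ to the pattern of an avoiding root. If $m\in O$, complete that pattern at $m$ using $j$ instead. For (c2), enlarge the spoke set of $m$ in $\Phi(T)$ to $A_m\cup\{j\}$, which keeps $\ell_m=1$.

The following subclass needs no assumption on ties.

**Theorem 4.3 (Triangle facets)** *Let $I=\{i_1,i_2,i_3\}\subseteq V$ and $R\subseteq V\setminus I$. For each $k\in R$, let $A_k$ be a chain at $k$ whose first two nodes $u_k,v_k$ lie in $I$. Then*

$$X_{i_1i_2}+X_{i_2i_3}+X_{i_3i_1}+\sum_{k\in R}\Big(X_{v_kk}-\frac{s_{A_k}}{d_{u_kk}}\Big)\ \le\ 1\tag{18}$$

*is valid. It defines a facet if $p\ge3$, $R\ne\emptyset$, and for each $k\in R$ we have $|A_k|\le q-3$ and $|V\setminus(I\cup R\cup A_k)|\ge2$.*

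**Remark 4.4** For $R=\emptyset$, (18) is a familiar odd cycle inequality of the p-median polytope. The theorem attaches a whole chain to it for every hub in $R$. These chains may overlap arbitrarily.

**Proof:** Apply Theorem 4.1 with $K=I\cup R$, with $h=2$ for all $k\in R$, and with $v_{i_2}=i_1$, $v_{i_3}=i_2$, $v_{i_1}=i_3$. Every block contains two nodes of $I$, so $G$ is complete. Hence $\sum_kw_k\le1$ satisfies (a), and the roots are the singletons. The hypotheses give (S).

Any set with at most one node of $I$ is avoided by one of the roots $\{i_1\},\{i_2\},\{i_3\}$. This gives (b) and (c1). For (c2), take $T=\{m\}$. □

**Corollary 4.5**

*(i) Let $3\le p\le n-6$. For every $R\subseteq V$ with $1\le|R|\le n-6$, some facet contains exactly the radii $r_k$, $k\in R$.*

*(ii) For distinct distances and $3\le p\le n/2-4$, there are at least $2^{n^2/2-O(n)}$ triangle facets.*

**Proof:** (i) Choose $I$ outside $R$. Let $A_k$ consist of two nodes of $I$ nearest to $k$, followed by another node at maximum distance from $k$. Then $|A_k|=3\le q-3$. There are at least three nodes outside $I\cup R$, and $A_k$ uses at most one of them.

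(ii) For $k\notin I$, let $m_k$ be the number of nodes farther from $k$ than the second nearest node of $I$. By symmetry of the ranks, the mean of $m_k$ over all triples $I\not\ni k$ is $(n-2)/2$. So some $I$ has $\sum_{k\notin I}m_k\ge(n-3)(n-2)/2$. Choose a set $O$ of three nodes outside $I$, and put $R=V\setminus(I\cup O)$. Then $\sum_{k\in R}m_k\ge n^2/2-O(n)$.

For $k\in R$, start from the chain in (i). At least $m_k-4$ and at most $n-4$ nodes outside $O$ lie between its second and third node in distance. Insert any subset containing at most half of them. There are at least $2^{m_k-5}$ choices, and each has $|A_k|\le n/2+1\le q-3$. So every combination of choices gives a facet.

The resulting inequalities have different supports, have right side $1$, and contain no $X_{io}$ with $o\in O$. Thus no two of them are equivalent modulo (10). □

Theorem 4.1 also yields facets from graphs that are far from complete. Call a graph *critical* if deleting any edge increases its stability number. Odd cycles are examples.

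**Corollary 4.6** *Let $H$ be a connected critical graph with stability number $b$. Obtain $G$ by replacing each vertex by five mutually adjacent copies, and joining all copies of adjacent vertices. Assume distinct distances, $p\ge b+2$ and $q\ge2|E(G)|+2$.*

*Identify the vertices and edges of $G$ with distinct nodes of $V$ in any way, and let $K=R$ be the set of vertices. Let $N_k$ be the set of edges at $k$. Let $A_k$ list $N_k$ by distance from $k$, followed by the farthest node from $k$ if it is not in $N_k$. Then $\sum_{k\in K}\ell_k\le b$ defines a facet.*

**Proof:** The blocks have intersection graph $G$, whose stability number is $b$. Since $|E(G)|\ge2|K|$, we have $|O|\ge3$. Also $|A_k|\le|E(G)|+1$, and $\sum_{m\in T}|N_m|\le|E(G)|$ for every root $T$. So (S) holds.

Let $xy$ be an edge of $H$. Removing $x$ from a stable set of size $b+1$ in $H-xy$ gives a maximum stable set of $H$ in which $y$ is the only neighbor of $x$. In particular, every vertex of $H$ lies in a maximum stable set, which is also true if $H$ has only one vertex. By choosing copies, we obtain for each edge $km$ of $G$ a root $T$ in which $m$ is the only neighbor of $k$. This root avoids $B_k\setminus\{km\}$, which gives (b).

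As in Chvátal 1975, $(T\setminus\{m\})\cup\{k\}$ is also a root. So any equation satisfied by all roots has equal coefficients at $k$ and $m$. Connectivity gives (a).

Finally, two nodes of $V$ lie in at most four blocks, and every vertex of $H$ has five copies. We can therefore choose the copies in a root to avoid any two given nodes, which gives (c1). For (c2), fix $m$ and choose the other copies to avoid $j$ and the farthest node from $m$. □

## 5 Separation

Let $(X^*,r^*,z^*)$ be a point of the linear relaxation.

### Separating scheduling inequalities

Polynomial separation over $Q_k$ also follows from Chen, Dash, and Günlük 2020. A direct method is as follows. First check the four simple families in Theorem 3.2(ii). If they hold, use the labeling of Section 3 and maximize $\sum_j\pi_jX^*_{jk}-\mu X^*_{kk}$ subject to

$$q\theta_j+\sum_{i\le j}\eta_{ij}\le d_j+\mu,\qquad \eta_{ij}\ge\pi_i-\theta_j\quad(1\le i\le j\le n-1),\qquad \pi,\mu,\theta,\eta\ge0.$$

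By duality, these $O(n^2)$ constraints say that any sum of at most $q$ of $\pi_1,\dots,\pi_j$ is at most $d_j+\mu$. This is exactly the validity of $r_k+\mu X_{kk}\ge\sum_j\pi_jX_{jk}$. So some inequality (13) is violated if and only if the optimum exceeds $r^*_k$. The proof of Theorem 3.2(ii) converts an optimal solution into such an inequality.

### Separating triangle inequalities

**Proposition 5.1** *A most violated inequality (18) can be found in $O(n^4)$ time.*

**Proof:** For $v\ne k$, let $\sigma_k(v)$ be the largest value of $\sum\Delta_lX^*_{a_lk}$ over the nodes following $v$ in a chain at $k$. We may require their gaps to be positive. As in JGH, this is a longest path problem in an acyclic graph, and it takes $O(n^2)$ time for each $k$. Among the chains starting with $u,v$, the largest value of $\ell_k$ is

$$\big(d_{uk}X^*_{uk}+d_{vk}X^*_{vk}+\sigma_k(v)-r^*_k\big)/d_{uk}.$$

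For each of the $O(n^3)$ ordered triples $(i_1,i_2,i_3)$, the nodes $k\notin I$ can be treated independently. Choose the best pair $u,v\in I$ with $d_{uk}\le d_{vk}$, and put $k$ into $R$ if its value is positive. □

### Separating focus-element facets

The focus-element facets (JGH, Theorem 4.3) are

$$\sum_{j\notin W}X_{ja}+\sum_{i\in W\setminus(W^*\cup\{a\})}X_{ai}+\sum_{k\in W^*}X_{j_kk}-\sum_{i\in W}X_{ii}\ \le\ 0.\tag{19}$$

Here $|W|=q$, $a\in W$, $W^*\subseteq W\setminus\{a\}$, $|W^*|\le q-2$, and the nodes $j_k\notin W$ are distinct. JGH separate the case $W^*=\emptyset$ exactly.

**Proposition 5.2** *A most violated inequality (19) can be found in $O(n^4)$ time.*

**Proof:** Fix $a$. Build a graph on $V\setminus\{a\}$ and two sets $D_1,D_2$ of $p$ and $q-1$ new vertices, with the following edges.

- Join each $j\in V\setminus\{a\}$ to all of $D_1$ with weight $X^*_{ja}$. Such an edge means $j\notin W$.
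- Join each $i\in V\setminus\{a\}$ to all of $D_2$ with weight $X^*_{ai}-X^*_{ii}$. Such an edge means $i\in W\setminus W^*$.
- Join any two nodes $j,k\in V\setminus\{a\}$ with weight $X^*_{ja}+X^*_{jk}-X^*_{kk}$, using the better of the two orders. Such an edge means $k\in W^*$ and $j=j_k\notin W$.
- Join all of $D_1$ to all but one fixed vertex of $D_2$ with weight $0$.

Suppose a perfect matching has $m$ edges of the third kind and $m'$ of the fourth. Then $n-1=2m+(p-m')+(q-1-m')$, so $m=m'\le q-2$. Exactly $p$ nodes are therefore placed outside $W$. The matching thus describes an inequality (19), whose left side is the weight of the matching minus $X^*_{aa}$.

Conversely, each inequality (19) with this $a$ gives a perfect matching whose weight minus $X^*_{aa}$ is at least its left side. A maximum weight perfect matching on these $2(n-1)$ vertices can be found in $O(n^3)$ time (Lawler 1976). There are $n$ choices of $a$. □
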